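# The Size of Cardinality-Minimal Explanations for Convex Monotonic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An abductive explanation is a set of input features whose values suffice for a prediction, and it is useful mainly when it is small. In this paper, we ask whether the architecture of a monotonic neural network can force even its smallest explanations to be large. Monotonicity alone does not: some networks treat all $n$ features alike and have explanations of average size $O(\sqrt n)$. The situation changes for convex activations, such as ReLU, and uniformly distributed real-valued features. If such a network treats all features alike and both classes have constant probability, then its cardinality-minimal explanations contain $\Omega(n/(\log^2 n\log\log n))$ features on average. This is optimal up to a factor $\log^{1+o(1)}n$. Without any symmetry assumption, explanations of average size $k$ for the negative class alone imply that $O(k\log^2k\log\log k)$ adaptively chosen features predict the network's output up to any fixed error. Neither bound depends on the depth, width or weights of the network.

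## 1 Introduction

Formal explanation methods justify a prediction by an object whose correctness can be checked. *Abductive explanations* are a prominent example: they are sets of features that fix the prediction whatever values the other features take [Shih et al., 2018; Ignatiev et al., 2019]. Finding one of minimum cardinality is intractable for neural networks [Barceló et al., 2020]. This has drawn attention to monotonic models, for which subset-minimal explanations can be found in polynomial time [Marques-Silva et al., 2021].

El Harzli et al. [2023] studied cardinality-minimal explanations for networks with non-negative weights, continuous activations and bounded real-valued features. In one of their experiments, the abductive explanations retained on average 27.6 of the 28 features. They attribute this to the strength of the sufficiency requirement on partially monotonic data. Their observation raises a question that appears not to have been studied: *can the architecture itself rule out short explanations?*

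A network that ignores most of its features clearly has short explanations. We therefore make the question precise in two ways. First, how small can explanations be when all features play the same role? Second, can an explanation, which is chosen after seeing the whole input, be much smaller than the number of features that must be read to make the prediction?

For general classifiers these are questions about certificate complexity, and the known answers lose a square. Explanations for opposite predictions must intersect, which gives a lower bound of order $\sqrt n$ in the first question. For the second, Blanc et al. [2021] deduce from a theorem of Smyth [2002] that a Boolean function with explanations of average size $k$ has an approximating decision tree of depth $O(k^2)$, for any fixed error. Both arguments need short explanations for *both* classes. If no error is allowed, average depth can be exponentially larger than average explanation size [Allen et al., 2013].

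We first show that monotonic networks can attain the bound $\sqrt n$. We also show that short explanations for one class give no bound at all on the number of features that must be read.

We then turn to convex activations, such as ReLU, leaky ReLU and softplus. Monotonic networks with these activations compute convex functions [Amos et al., 2017], a fact that has been used to study their expressive power [Mikulincer and Reichman, 2022; Bakaev et al., 2025]. Our main theorem shows that it also constrains their explanations. If both classes have constant probability and *any* method explains negative predictions with $k$ features on average, then some feature occurs in a $1/\mathrm{polylog}(k)$ fraction of these explanations.

This answers both questions up to logarithmic factors. For convex networks, the bound $\sqrt n$ improves to $n/\mathrm{polylog}(n)$ and the bound $k^2$ improves to $k\,\mathrm{polylog}(k)$. In both cases only one class needs to be explained. The decision tree is obtained by a greedy algorithm.

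The proof averages the explanations of inputs obtained by adding noise to a given input. To control this average we adapt *global hypercontractivity*, which was introduced by Keevash et al. [2024] and sharpened by Keller et al. [2023]. We prove the version that we need in full.

## 2 Preliminaries and Background

In this section, we introduce the networks and explanations that we consider, together with the operators used in our proofs.

**Notation.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Vectors are compared component-wise. The domain is $\Delta=[0,1]^n$, and inputs are uniformly distributed on it unless stated otherwise. All sets and functions are Borel measurable. For $S\subseteq[n]$, the vector $\mathbf x[S]$ agrees with $\mathbf x$ on $S$ and equals $1$ elsewhere.

**Monotonic networks.** We follow El Harzli et al. [2023]. A fully-connected network (FCN) computes $\mathbf x^{j}=\sigma^{j}(\mathbf W^{j}\mathbf x^{j-1}+\mathbf b^{j})$ in layer $j$, starting from $\mathbf x^0=\mathbf x$. It compares the scalar output of its last layer with a threshold, and so realises a classifier $f:\Delta\to\{0,1\}$. We call the FCN *monotonic* if its weights are non-negative and its activations are continuous and non-decreasing.

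An input is *negative* if $f(\mathbf x)=0$ and *positive* otherwise. A classifier is *balanced* if each class has probability at least $1/5$. It is *symmetric* if it is invariant under some group of permutations that acts transitively on the features.

**Explanations and explainers.** A set $S\subseteq[n]$ is an *abductive explanation* for $\mathbf x$ if $f(\mathbf y)=f(\mathbf x)$ for all $\mathbf y\in\Delta$ that agree with $\mathbf x$ on $S$. We write $\mathrm{size}_f(\mathbf x)$ for the minimum cardinality of such a set. If $f$ is monotonic and $\mathbf x$ is negative, then $S$ is an explanation exactly when $f(\mathbf x[S])=0$.

An *explainer* for a monotonic $f$ is a possibly randomised map $\mathcal E$ that sends $\mathbf x$ either to a set $S$ with $f(\mathbf x[S])=0$ or to the failure symbol $\bot$. We regard $\bot$ as containing no feature. The *coverage* of $\mathcal E$ is $\Pr[\mathcal E(\mathbf x)\ne\bot]$. The *frequency* of feature $i$ is $\Pr[i\in\mathcal E(\mathbf x)\mid\mathcal E(\mathbf x)\ne\bot]$. The *average size* of $\mathcal E$ is the sum of the frequencies.

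**Decision trees.** A *decision tree of depth $D$* reads at most $D$ features, one at a time, and then outputs a class. Each choice may depend on the real values read so far. Its *error* is the probability that it disagrees with $f$.

**Noise operators.** Let $u$ be a bounded function on a product probability space $\Omega^n$. The operator $E_j$ averages over coordinate $j$, and $L_j=I-E_j$. We write $E_S$ and $L_S$ for the products over $j\in S$, and we set $T_\rho=\prod_j(E_j+\rho L_j)$ for $\rho>0$.

The operator $T_\rho$ is self-adjoint and satisfies $T_\rho T_\eta=T_{\rho\eta}$. For $\rho\le1$ it is a contraction in $L^2$, and it contracts functions of mean zero by a factor $\rho$. For $\alpha\in\Omega^S$, the restriction $u_{S\to\alpha}$ fixes the coordinates in $S$ to $\alpha$, and $D_{S,\alpha}u=(L_Su)_{S\to\alpha}$. These definitions give
$$D_{S,\alpha}T_\rho u=\rho^{|S|}\,T_\rho D_{S,\alpha}u.\tag{1}$$

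## 3 Short Explanations for Monotonic Networks

Let $S$ and $S'$ explain opposite predictions of a symmetric classifier. Every image of $S'$ under the symmetry group meets $S$, and a random image meets it in $|S||S'|/n$ features on average. Hence $|S||S'|\ge n$, and balanced symmetric classifiers have explanations of average size $\Omega(\sqrt n)$.

In this section, we show that monotonicity does not improve this bound. The construction is a continuous version of the tribes function [Ben-Or and Linial, 1985].

**Theorem 1.** *For all $d\ge1$ and $b\ge2$, some monotonic FCN with $n=db$ features realises a balanced symmetric classifier $f$ with the following properties. Every negative input has $\mathrm{size}_f(\mathbf x)\le d$, and $\mathbb E\,\mathrm{size}_f(\mathbf x)\le\max(d,b)+1$. If $d=1$, every decision tree of depth at most $n/10$ has error at least $1/6$.*

*Proof.* Split the features into $b$ blocks of size $d$. Let $t=b^{-1/d}$ and $\sigma(z)=\min(1,\max(0,z))$. Declare $\mathbf x$ positive if
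$$\sigma\Big(\frac1b\sum_{B}\sigma\Big(20n^2\sum_{i\in B}\sigma(x_i-t)\Big)\Big)\ge1,$$
where $B$ ranges over the blocks. This classifier is symmetric. For a negative input some block contributes less than $1$, and that block is an explanation.

With probability at least $1-1/(20n)$, no feature lies in $(t,\,t+1/(20n^2))$. In that case, $\mathbf x$ is positive exactly when every block has a feature above $t$, and one such feature from each block forms an explanation. This gives the bound on the average size. The probability that every block has a feature above $t$ is $(1-1/b)^b\in[1/4,1/e]$, so $f$ is balanced.

If $d=1$, an input is positive exactly when all features are at least $1/n+1/(20n^2)$. A tree of depth at most $n/10$ sees no smaller value with probability at least $0.89$. Given what it has then read, the input is positive with probability between $1/5$ and $e^{-0.9}$. Its error is therefore at least $0.89/5>1/6$. ∎

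The activation in this proof is not convex. With ReLU, we can still save an almost logarithmic factor.

**Theorem 2.** *For infinitely many $n$, some monotonic ReLU FCN with one hidden layer realises a balanced symmetric classifier $f$ with*
$$\mathbb E[\mathrm{size}_f(\mathbf x)\mid f(\mathbf x)=0]=O\Big(\frac{n\log\log n}{\log n}\Big).$$

*Proof.* Take $b=2^dd!$ blocks of size $d$, so that $d=\Theta(\log n/\log\log n)$. Declare $\mathbf x$ positive if
$$\sum_B\mathrm{ReLU}\Big(\frac12-\sum_{i\in B}(1-x_i)\Big)>0.$$
Each summand is non-zero on a simplex of volume $1/b$. Thus $\Pr[f(\mathbf x)=0]=(1-1/b)^b$, and $f$ is balanced.

To explain a negative input, choose from each block a feature with $x_i\le1/2$, or the whole block if there is no such feature. The second case has probability $2^{-d}$, and conditioning on a negative input only lowers this probability. The average size is thus at most $b(1+d2^{-d})\le2n/d$. ∎

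A positive input of this network is explained by a single block, so the same bound holds on average over all inputs.

## 4 Ruling Out Short Explanations under Convexity

In this section, we show that convex activations never allow much larger savings than those in Theorem 2.

**Definition 1.** A classifier $f:\Delta\to\{0,1\}$ is *convex* if it is monotonic and $f^{-1}(0)$ is a convex set.

Non-negative combinations and non-decreasing convex activations preserve convexity. Hence every monotonic FCN with convex activations realises a convex classifier. This is the only property of the network that we use, and it is preserved when some features are fixed.

For $k\ge1$ and $0<\varepsilon\le1/4$, put
$$\tau(k,\varepsilon)=\frac{c}{\ell^2\log(\ell/\varepsilon)},\qquad \ell=\log(k/\varepsilon),$$
where $c>0$ is a sufficiently small absolute constant. Our main result is the following.

**Theorem 3.** *Let $f$ be a convex classifier with $\Pr[f(\mathbf x)=1]\ge\varepsilon$. For every explainer for $f$ with coverage at least $\varepsilon$ and average size at most $k$, some feature has frequency at least $\tau(k,\varepsilon)$.*

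The idea of the proof is as follows. Each explanation $S$ gives a negative point $\mathbf x[S]$, and averages of such points are negative. If all frequencies are small, the average is close to the all-ones vector. This does not yet suffice, because a typical input $\mathbf y$ has some features that are even closer to $1$.

We therefore average only over inputs $\mathbf x$ that are close to $1$ wherever $\mathbf y$ is very close to $1$. If all frequencies stay small under this conditioning, the average dominates $\mathbf y$. Almost every $\mathbf y$ is then negative, which is a contradiction.

### 4.1 Properties of Explainers under Sparse Conditioning

We first pass to explainers that are insensitive to changes in a few features. The *first-fit explainer* $\mathcal F$ of a list of distinct subsets of $[n]$ returns the first set $S$ in the list with $f(\mathbf x[S])=0$. It returns $\bot$ if there is none.

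Suppose that $\mathbf z\le\mathbf z'$ and that these vectors agree outside a set $J$. By monotonicity, every set that fails for $\mathbf z$ also fails for $\mathbf z'$. Consequently,
$$\mathcal F(\mathbf z')=\mathcal F(\mathbf z)\quad\text{unless }\mathcal F(\mathbf z)\text{ contains a feature of }J.\tag{2}$$
This is the locality property familiar from violator spaces [Gärtner et al., 2008]. The first satisfied term of a list has also been analysed by hypercontractivity in work on decision lists [Lovett et al., 2020].

**Lemma 1.** *For every explainer $\mathcal E$ there is a random list, independent of the input, whose first-fit explainer $\mathcal F$ has at least the coverage of $\mathcal E$ and satisfies $\Pr[i\in\mathcal F(\mathbf x)]\le\Pr[i\in\mathcal E(\mathbf x)]$ for all $i$.*

*Proof.* Associate with an explainer $\mathcal E$ the vector
$$\big(\Pr[1\in\mathcal E(\mathbf x)],\ \dots,\ \Pr[n\in\mathcal E(\mathbf x)],\ -\Pr[\mathcal E(\mathbf x)\ne\bot]\big).$$
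Its inner product with $(\theta_1,\dots,\theta_n,t)\ge\mathbf 0$ is the expected cost of the output, where a set $S$ costs $\sum_{i\in S}\theta_i-t$ and $\bot$ costs $0$. List the sets of non-positive cost in non-decreasing order of cost. The first-fit explainer of this list minimises the cost at every input.

Let $\Pi$ be the convex hull of the vectors of the finitely many first-fit explainers. Any functional that is bounded below on the polyhedron $\Pi+\mathbb R_{\ge0}^{n+1}$ is non-negative. Hence no functional separates the vector of $\mathcal E$ from this polyhedron, and the vector lies in it. ∎

We next define the conditioning. Fix $0<\lambda\le1/2$ and let $\Omega=\{*\}\cup[0,1]$. A random *hint* $a\in\Omega$ equals $*$ with probability $1-\lambda$, and is otherwise uniform on $[0,1]$. Given $a$, we generate a feature value $x$ as follows.

- If $a\ne*$, then $x=\max(a,z)$, where $z$ is uniform on $[0,1]$.
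- If $a=*$, then $x$ has density $w(x)=(1-2\lambda x)/(1-\lambda)$. Note that $|w-1|\le2\lambda$.

The maximum of two independent uniform variables has density $2x$. Hence $x$ is uniform, and $\Pr[a\ne*\mid x]=2\lambda x$. Let $P$ be the operator $(Pg)(x)=\mathbb E[g(a)\mid x]$, that is,
$$(Pg)(x)=(1-2\lambda x)\,g(*)+\lambda x\,g(x)+\lambda\int_0^xg(t)\,dt.$$
An operator on one coordinate acts on a product space by acting on every coordinate.

**Definition 2.** An operator $M$ on one coordinate, given by a bounded signed kernel, is *$\kappa$-smoothing* if it preserves constants and means, and if $\|Md\|_p\le\kappa\|d\|_p$ for every $p\ge2$ and every bounded function $d$ of mean zero with values in a Hilbert space.

Clearly, $T_\rho$ is $\rho$-smoothing. We claim that $P$ is $4\sqrt\lambda$-smoothing. If $d$ has mean zero, Hölder's inequality gives
$$(1-\lambda)|d(*)|=\big|\mathbb E[d(a)1_{a\ne*}]\big|\le\sqrt\lambda\,\|d\|_p.$$
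Applied conditionally on $x$, it also gives
$$\big\|\mathbb E[d(a)1_{a\ne*}\mid x]\big\|_p\le(2\lambda)^{1-1/p}\|d\|_p\le\sqrt{2\lambda}\,\|d\|_p.$$
Thus $\|Pd\|_p\le(2+\sqrt2)\sqrt\lambda\,\|d\|_p$, which proves the claim.

The next lemma adapts the derivative-based inequality of Keller et al. [2023] to smoothing operators. Like their proof, ours tensorises a one-dimensional estimate.

**Lemma 2.** *Let $q\ge4$ be even and let $M$ be $\kappa$-smoothing. Suppose that $\|D_{S,\alpha}u\|_2\le r^{|S|}\gamma$ for all $S$ and $\alpha$, including $S=\emptyset$. If $6q\kappa^2\le1$ and $9q\kappa r\le1$, then $\|Mu\|_q\le\gamma$.*

*Proof.* Put $T=T_{1/\sqrt2}$ and $\beta=3q\kappa$. First let $v$ be a function of one coordinate with values in a Hilbert space. Write $v=m+d$, where $m=\mathbb Ev$, and let $X=Md$. Since $\mathbb EX=0$, Taylor's theorem gives
$$\mathbb E|m+X|^q\le|m|^q+\tbinom q2\,\mathbb E\big[|X|^2(|m|+|X|)^{q-2}\big].$$
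We split according to whether $|X|\le|m|/q$, and bound the right-hand side by
$$|m|^q+\tfrac{e}{2}q^2|m|^{q-2}\,\mathbb E|X|^2+(2q)^q\,\mathbb E|X|^q.$$
As $eq\kappa^2\le1/2$, the first two terms sum to at most $(|m|^2+\|d\|_2^2/2)^{q/2}=\|Tv\|_2^q$. Since $LTv=d/\sqrt2$, we obtain
$$\|Mv\|_q^q\le\|Tv\|_2^q+\beta^q\|LTv\|_q^q.\tag{3}$$

Now let $u_j$ be the result of applying $T$ to the first $j$ coordinates of $u$ and $M$ to the others. Define
$$B_j=\sum_{S\subseteq[j]}\beta^{q|S|}\;\mathbb E\,\|L_Su_j\|^q_{L^2(\Omega^{[j]\setminus S})},$$
where the expectation is over the coordinates in $S$ and those after $j$. Apply (3) in coordinate $j+1$, with the Hilbert space $L^2(\Omega^{[j]\setminus S})$. This bounds the term of $B_j$ indexed by $S$ by the sum of the terms of $B_{j+1}$ indexed by $S$ and $S\cup\{j+1\}$. Hence $\|Mu\|_q^q=B_0\le B_n$.

By (1), we have $\|D_{S,\alpha}Tu\|_2\le r^{|S|}\gamma$, and therefore
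$$B_n\le\gamma^{q-2}\sum_S(\beta^qr^{q-2})^{|S|}\,\|L_STu\|_2^2.$$
The hypotheses give $\beta^qr^{q-2}=\beta^2(\beta r)^{q-2}\le\frac{3q}2\,3^{2-q}\le1$. Finally, $\sum_S\|L_STu\|_2^2=\|u\|_2^2\le\gamma^2$, because $T(I+L)T=I$ on one coordinate. ∎

We now show that even a rare event about the hints says little about the input, once a few coordinates have been set aside. The proof uses the device of choosing an extremal restriction, as in the work of Alweiss et al. [2021] on sunflowers.

**Lemma 3.** *Let $4\le s\le q$ be even, and let $\lambda=c_0/(qs)$ with $c_0=10^{-9}$. For every $A\subseteq\Omega^n$ with $\Pr[A]\ge2^{-q}$, there are a set $J$ with $|J|\le q$ and a point $\alpha\in\Omega^J$ such that $g=(1_A)_{J\to\alpha}$ has mean $m>0$ and*
$$\|Pg/m-1\|_s\le1/10.$$

*Proof.* Let $\rho=1/(6\sqrt q)$, and give each pair $(J,\alpha)$ the score $2^{-|J|}\|T_\rho((1_A)_{J\to\alpha})\|_2$. Choose a pair whose score is at least half the supremum and at least the score of the empty restriction. Let $g$ and $m$ be as in the statement, and put $u=T_\rho g$ and $\gamma_0=\|u\|_2$. Then
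$$1\ge\sqrt m\ge\gamma_0\ge2^{|J|}\Pr[A]\ge2^{|J|-q}.$$
It follows that $|J|\le q$ and $m^{-1/q}\le4$.

By the choice of $(J,\alpha)$, every further restriction satisfies $\|T_\rho(g_{R\to\alpha'})\|_2\le2^{|R|+1}\gamma_0$. For $S$ disjoint from $J$, expanding $L_S$ in (1) gives
$$D_{S,\alpha'}u=\rho^{|S|}\sum_{R\subseteq S}(-1)^{|S\setminus R|}E_{S\setminus R}\,T_\rho(g_{R\to\alpha'_R}).$$
Consequently,
$$\|D_{S,\alpha'}u\|_2\le(3\rho)^{|S|}\cdot2\gamma_0.\tag{4}$$
Lemma 2 applies with $M=T_\rho$, $\kappa=\rho$ and $r=3\rho$, and yields $\|T_\rho u\|_q\le2\gamma_0$. By Hölder's inequality,
$$\gamma_0^2=\langle g,T_\rho u\rangle\le m^{1-1/q}\cdot2\gamma_0\le8m\gamma_0.$$
Thus $\gamma_0\le8m$.

Let $\eta=1/160$ and $v=T_\eta(u-m)$. Then $\|v\|_2\le\eta\gamma_0\le m/10$. For non-empty $S$, (1) and (4) give $\|D_{S,\alpha'}v\|_2\le(3\rho)^{|S|}m/10$.

The operator $M=PT_{1/(\eta\rho)}$ is $\kappa$-smoothing with
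$$\kappa=\frac{4\sqrt\lambda}{\eta\rho}=3840\sqrt{c_0/s}.$$
We have $6s\kappa^2\le1$ and $9s\kappa\cdot3\rho=17280\sqrt{c_0s/q}\le1$. Lemma 2, now with exponent $s$, gives $\|Mv\|_s\le m/10$. Since $Mv=Pg-m$, the lemma follows. ∎

### 4.2 Lower Bounds for Explanations

We can now prove the main theorem. Convexity is used only in the last step.

*Proof of Theorem 3.* Let $q$ be the least even integer that is at least $C\ell$, where $C$ is a large absolute constant. Let $s$ be the least even integer that is at least $\log(6q^2/(c_0\varepsilon))$. Put $\lambda=c_0/(qs)$ and $\delta=\lambda/(12q)$. For large enough $C$,
$$4\le s\le q,\qquad2^{-s}\le\lambda\varepsilon/6,\qquad(k/\delta+2)\,2^{-q}<\varepsilon.\tag{5}$$
Moreover, $1/\delta=O(\ell^2\log(\ell/\varepsilon))$, so $\delta\ge\tau(k,\varepsilon)$ if $c$ is small enough.

Suppose for a contradiction that all frequencies are below $\delta$. By Lemma 1, there is a first-fit explainer $\mathcal F$ of a random list with coverage $\pi\ge\varepsilon$, average size at most $k$ and all frequencies below $\delta$. Pack the features greedily into at most $k/\delta+1$ groups, each of total frequency at most $2\delta$.

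Generate hints $\mathbf a\in\Omega^n$ and an input $\mathbf x$ as in Section 4.1, independently across coordinates and independently of the list. For each group $G$, define
$$Z(\mathbf a)=\Pr[\mathcal F(\mathbf x)\ne\bot\mid\mathbf a],\qquad Y_G(\mathbf a)=\Pr[\mathcal F(\mathbf x)\text{ meets }G\mid\mathbf a].$$

*Step 1: frequencies stay small for most hints.* We claim that each of the events $\{Z<\pi/4\}$ and $\{Y_G>\lambda\pi/4\}$ has probability less than $2^{-q}$. Otherwise, let $A$ be an event for which this fails, and take $J,\alpha,g,m$ from Lemma 3. Draw $\mathbf a$ by fixing $\mathbf a_J=\alpha$ and conditioning the remaining hints on $\mathbf a\in A$.

The features outside $J$ then have joint density $h=Pg/m$, and they are independent of the features in $J$. For $\mathbf z\in\Delta$, let $\mathbf z^+$ be obtained by replacing $z_j$ with $\max(z_j,\alpha_j)$ for each $j\in J$ with $\alpha_j\ne*$. The input $\mathbf x$ is distributed as $\mathbf z^+$, where $\mathbf z$ has density $h\,w_J$ and
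$$w_J(\mathbf z)=\prod_{j\in J:\ \alpha_j=*}w(z_j)\in[0.9,\,1.1].$$
The bounds on $w_J$ hold because $2\lambda|J|\le c_0$.

Suppose that $\varphi:\Delta\to[0,1]$ has mean at most $t$ under the uniform distribution, where $t\ge2^{-s}$. Lemma 3 and Hölder's inequality give
$$\big|\mathbb E[h\varphi]-\mathbb E\varphi\big|\le t^{1-1/s}/10\le t/5.\tag{6}$$

If $A=\{Z<\pi/4\}$, let $\varphi(\mathbf z)$ be the probability, over the list, that $\mathcal F(\mathbf z^+)\ne\bot$. By (2) and (5),
$$\mathbb E\varphi\ge\pi(1-q\delta)\ge\pi/2\ge2^{-s}.$$
By (6) with $t=\mathbb E\varphi$, the average of $Z(\mathbf a)$ under our conditioning is
$$\mathbb E[hw_J\varphi]\ge0.9\cdot0.8\cdot\pi/2>\pi/4.$$
This is impossible, since $\mathbf a$ always lies in $A$.

If $A=\{Y_G>\lambda\pi/4\}$, let $\varphi(\mathbf z)$ be the probability that $\mathcal F(\mathbf z^+)$ meets $G$. By (2), this event requires $\mathcal F(\mathbf z)$ to meet $G\cup J$. Hence $\mathbb E\varphi\le\pi(q+2)\delta\le\lambda\pi/6$. By (5), we may apply (6) with $t=\lambda\pi/6$. The average of $Y_G(\mathbf a)$ is then
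$$\mathbb E[hw_J\varphi]\le1.1\cdot1.2\cdot\lambda\pi/6<\lambda\pi/4.$$
This is again impossible, and the claim follows.

Call $\mathbf a$ *good* if it lies in none of these events. By (5), a random $\mathbf a$ is good with probability greater than $1-\varepsilon$. For good $\mathbf a$ we have $Z(\mathbf a)>0$ and
$$\Pr[i\in\mathcal F(\mathbf x)\mid\mathbf a,\ \mathcal F(\mathbf x)\ne\bot]\le\lambda\quad\text{for all }i.\tag{7}$$

*Step 2: averaging the explanations.* Let $\mathbf y$ be uniform on $\Delta$. Put $a_i=1-(1-y_i)/\lambda$ if $1-y_i\le\lambda$, and $a_i=*$ otherwise. Then $\mathbf a$ has the distribution of the hints. Every $\mathbf x$ generated from $\mathbf a$ satisfies
$$1-x_i\le(1-y_i)/\lambda\quad\text{for all }i.\tag{8}$$
Indeed, $x_i\ge a_i$ if $a_i\ne*$, and the right-hand side exceeds $1$ if $a_i=*$.

Fix $\mathbf y$ such that $\mathbf a$ is good, and let
$$\mathbf v=\mathbb E\big[\,\mathbf x[\mathcal F(\mathbf x)]\ \big|\ \mathbf a,\ \mathcal F(\mathbf x)\ne\bot\,\big].$$
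The mean of a bounded random vector with values in a convex subset of $\mathbb R^n$ lies in that subset, so $f(\mathbf v)=0$. Component $i$ of $\mathbf x[\mathcal F(\mathbf x)]$ equals $1$ unless $i\in\mathcal F(\mathbf x)$. By (7) and (8),
$$1-v_i\le\lambda\cdot(1-y_i)/\lambda=1-y_i.$$
Thus $\mathbf y\le\mathbf v$, and $f(\mathbf y)=0$ by monotonicity. We conclude that $\Pr[f(\mathbf y)=1]<\varepsilon$, contrary to the hypothesis. ∎

This answers our first question, and does so for almost every negative input.

**Theorem 4.** *Let $f$ be a symmetric convex classifier with $\Pr[f(\mathbf x)=1]\ge\varepsilon$. Then*
$$\Pr\big[f(\mathbf x)=0\text{ and }\mathrm{size}_f(\mathbf x)<\tau(n,\varepsilon)\,n\big]<\varepsilon.$$
*In particular, if $f$ is balanced, then $\mathbb E\,\mathrm{size}_f(\mathbf x)=\Omega\big(n/(\log^2n\log\log n)\big)$.*

*Proof.* Suppose that the event has probability at least $\varepsilon$. Consider the explainer that returns a uniformly random cardinality-minimal explanation on this event, and $\bot$ elsewhere. Its frequencies are equal by symmetry, and they sum to less than $\tau(n,\varepsilon)n$. This contradicts Theorem 3 with $k=n$.

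For the last statement, take $\varepsilon=1/10$. At least a tenth of all inputs then need $\tau(n,1/10)\,n$ features. ∎

### 4.3 An Algorithm for Predicting from Few Features

We now drop the symmetry assumption. Algorithm 1 repeatedly reads the feature that is most likely to occur in an explanation, given the values seen so far. It stops when either a positive input or an explained input has become unlikely.

---

**Algorithm 1** Predicting from few features.

**Input:** a convex classifier $f$, an explainer $\mathcal E$ returning sets of size at most $k$, a parameter $\varepsilon$, and access to the features of $\mathbf x$.

**Output:** a prediction for $f(\mathbf x)$.

1. $Q\gets\emptyset$ and $D\gets\lceil2k/\tau(k,\varepsilon)\rceil\cdot\lceil\log(1/\varepsilon)\rceil$
2. **while** $|Q|<D$ **do**
3. &emsp; let $\mathbf y$ agree with $\mathbf x$ on $Q$ and be uniform elsewhere
4. &emsp; **if** $\Pr[f(\mathbf y)=1]<\varepsilon$ **then return** $0$
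5. &emsp; **if** $\Pr[\mathcal E(\mathbf y)\ne\bot]<\varepsilon$ **then return** $1$
6. &emsp; choose the least $i\notin Q$ that maximises $\Pr[i\in\mathcal E(\mathbf y)]$
7. &emsp; read $x_i$ and set $Q\gets Q\cup\{i\}$
8. **return** $1$

---

**Theorem 5.** *Suppose that $\Pr[f(\mathbf x)=0\text{ and }\mathcal E(\mathbf x)=\bot]\le\varepsilon$. Then Algorithm 1 is a decision tree with error at most $4\varepsilon$ and depth*
$$O\big(k\,\ell^2\log(\ell/\varepsilon)\log(1/\varepsilon)\big),\qquad\ell=\log(k/\varepsilon).$$

*Proof.* The depth is at most $D$, so it remains to bound the error. Write $\tau=\tau(k,\varepsilon)$, and let $R$ be the event $\mathcal E(\mathbf x)\ne\bot$.

Given the values read so far, the unread features are uniform. The restriction of $f$ to these features is a convex classifier. By monotonicity, deleting $Q$ from the output of $\mathcal E$ gives an explainer for this restriction. Whenever Line 6 is reached, Theorem 3 applies. Hence, given $R$ and the values read so far, the chosen feature lies in $\mathcal E(\mathbf x)$ with probability at least $\tau$.

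At most $k$ of the features read lie in $\mathcal E(\mathbf x)$. Given $R$ and the values read at any stage, the expected number of further reads is therefore at most $k/\tau$. By Markov's inequality, another $\lceil2k/\tau\rceil$ reads take place with conditional probability at most $1/2$. Repeating this argument $\lceil\log(1/\varepsilon)\rceil$ times shows that the probability that $R$ holds and Line 8 is reached is at most $\varepsilon$.

An error requires one of the following four events:

- the input is positive and the algorithm stops in Line 4;
- the input is negative and $R$ fails;
- $R$ holds and the algorithm stops in Line 5;
- $R$ holds and the algorithm stops in Line 8.

Each has probability at most $\varepsilon$. ∎

This answers our second question.

**Corollary 1.** *Let $f$ be a convex classifier whose negative inputs have cardinality-minimal explanations of average size at most $k$. Then $f$ has a decision tree with error at most $4\varepsilon$ and depth $(k/\varepsilon)\,\mathrm{polylog}(k/\varepsilon)$. For fixed $\varepsilon$, the depth is $O(k\log^2k\log\log k)$.*

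*Proof.* Let $\mathcal E$ return a cardinality-minimal explanation for each negative input with $\mathrm{size}_f(\mathbf x)\le k/\varepsilon$, and $\bot$ otherwise. By Markov's inequality, Theorem 5 applies with $k/\varepsilon$ in place of $k$. ∎

## 5 Discussion and Further Implications

The dependence on $k$ in Corollary 1 is optimal up to logarithmic factors. The classifier given by $\sum_{i\le k}\mathrm{ReLU}(x_i-1+1/k)>0$ has explanations of size at most $k$. By the argument in Theorem 1, it needs depth $\Omega(k)$ for a small constant error.

Both convexity and real-valued features are needed. Theorem 1 shows this for convexity. On the Boolean domain, a monotonic ReLU FCN can realise any monotonic function, including tribes. It suffices to sum $\mathrm{ReLU}(\sum_{i\in S}x_i-|S|+1)$ over the minimal sets $S$ that make the function true.

Our results transfer to concave activations by passing to $1-f(\mathbf 1-\mathbf x)$, which exchanges the roles of the two classes. They also hold for independent features with densities in $[1/K,K]$, with constants that depend on $K$. To see this, apply Step 1 of the proof of Theorem 3 to the quantiles of the features, and take the average in Step 2 in the original coordinates. Inequality (8) loses a factor $K^2$. We compensate by dividing $\delta$ and the threshold for $Y_G$ by $K^2$, and by increasing $q$ and $s$ by $O(\log K)$.

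Algorithm 1 also yields *probabilistic* explanations [Wäldchen et al., 2021] for both classes. Resampling the features that it did not read leaves its output unchanged, and so changes $f$ with probability at most $8\varepsilon$ on average over the input. The probabilities in Lines 4–6 need only be known to within a small constant multiple of $\varepsilon\tau$, which affects only the constants in Theorem 5. They can thus be estimated by sampling. This gives a randomised polynomial-time procedure whenever $f$ and $\mathcal E$ are computable in polynomial time, as is the case for the explainer of Marques-Silva et al. [2021]. Its guarantee is then relative to the size of the explanations that $\mathcal E$ finds.

Finally, our proofs do not use the greedy algorithms of El Harzli et al. [2023], which do not always return cardinality-minimal explanations. Consider the monotonic network $\mathrm{ReLU}(x_1)+3\,\mathrm{ReLU}(x_2+x_3-1)$ with threshold $2$ and input $\mathbf 1$. Raising one feature at a time from $\mathbf 0$ gives the scores $1,0,0$. Their abductive algorithm therefore returns all three features, although $\{2,3\}$ is an explanation. The sizes that they report should thus be read as upper bounds on the minimum. Our bounds are asymptotic and assume independent features, so they do not account for those particular measurements.

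## 6 Conclusion and Future Work

We have shown that convex activations restrict the explanations that a monotonic network can have on real-valued features, whatever its size. Short explanations must keep reusing some feature. As a result, balanced symmetric networks need a $1/\mathrm{polylog}(n)$ fraction of their features to explain a typical negative prediction. More generally, a network has short explanations only if about as many features, read adaptively, already predict its output.

Two questions remain open. The largest possible saving for balanced symmetric networks lies between $\log n/\log\log n$ and $\log^2n\log\log n$, and we have not determined its exact order. We also do not know whether the depth in Corollary 1 can be achieved in polynomial time without access to small explanations.
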